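# Global Convergence of Gaussian Continuation for Distance Geometry: Complete Data and Sparsely Measured Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation has long been applied to distance geometry on the numerical evidence that it finds global minima. This paper proves that it does so for the squared stress in three settings, working in the true dimension $d$ of the $N$ unknown points. The smoothing parameter follows a slow geometric schedule. The local solver may be any descent method that reaches approximate second-order stationary points.

If all distances are known exactly, the method recovers every configuration, although the objective can have exponentially many local minima. If all squared distances are known within $\eta$, it reaches a root-mean-square error of $O(d\eta)$ in them. For a well-conditioned configuration and $\eta$ below a constant independent of $N$, it also converges to the global minimum of the noisy problem. Finally, if the configuration is well conditioned and spread along curves, then $N^{1+\alpha}$ random exact distances suffice with high probability, for any fixed $\alpha>0$. The results hold for the transform over the whole space and over a sufficiently large box.

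**Keywords:** global optimization, distance geometry, continuation, Gaussian transform, stress matrix, distance matrix completion

## 1 Introduction

We study the distance geometry problem

$$
\begin{array}{ll}\min & f(X)=\displaystyle\sum_{i<j}w_{ij}\big(\|x_i-x_j\|^2-\delta_{ij}\big)^2\\ \text{s.t.} & X\in\Omega ,\end{array}\tag{P}
$$

where the rows of $X\in\mathbb R^{N\times d}$ are the unknown points and the $\delta_{ij}$ are measured squared distances. The domain $\Omega$ is the whole space or a box. The function $f$ is called the *squared stress*, and a pair with $w_{ij}>0$ is an *edge*. Instances arise in molecular conformation, sensor network localization and multidimensional scaling. The problem is NP-hard for general graphs [14]. It can have nonglobal local minima even when all distances are known exactly [5, 15].

Gaussian continuation smooths $f$ with a wide Gaussian kernel and traces a local minimizer while the kernel shrinks. The method comes from molecular chemistry [12, 18], and Moré and Wu [10] applied it to (P). Pulkkinen, Mäkelä and Karmitsa [13] restricted the integration to a box and studied convergence to KKT points for decomposable functions, a class containing $f$. They left open the problem of finding conditions that ensure convergence to a global minimum.

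Later analyses bound the final objective value [9], assume strong convexity near slowly moving minimizers [7], or treat a planted statistical model [1]. We know of no theorem showing that the method solves a multimodal class of problems (P). A different line of work removes local minima by adding dimensions [4, 5]. Yan and Zhao [19] showed that one extra dimension suffices for complete exact data with equal weights. Their theorem does not cover noise, unequal weights or missing edges.

We prove that continuation needs no extra dimension in the following cases.

1. **Complete exact data.** Every configuration is recovered, and $O(N^{3/2}\log(N/\tau))$ local minimizations give $f\le\tau$. The weights may vary by a relative amount $1/(6d+6)$ (Theorem 3.2).
2. **Complete noisy data.** Arbitrary errors of size $\eta$ in the squared distances lead, at a suitable stopping index, to a root-mean-square error $O(d\eta)$. For well-conditioned configurations and small $\eta$, the method converges to the global minimum of the noisy objective (Theorems 3.2 and 3.3).
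3. **Sparse exact data.** A random graph with about $N^{1+\alpha}$ edges suffices for well-conditioned configurations that are spread along curves (Theorem 3.4).

These are results about the continuation method. Complete exact data can also be handled by classical scaling, and convex programming recovers incoherent configurations from fewer random distances [16].

The main observation is that in these cases smoothing forces the best configuration *in any dimension* to be $d$-dimensional, provided the smoothing dominates the noise. A trace inequality makes this fact stable under perturbation. The local solver then follows the solution path of a convex problem.

We use several known ideas. These are stress matrices as certificates [3], the optimality of rank-deficient second-order points [8], and the diagonal-plus-low-rank structure of the complete graph [5]. We also borrow the device of studying a convex relaxation through its nonconvex counterpart [2].

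Section 2 describes the method, Section 3 proves the convergence theorems, and Section 4 discusses their limits. Technical proofs are collected in Appendix A.

## 2 Continuation Approach

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The $k$th smallest eigenvalue is $\mu_k$, the entrywise product is $\circ$, and $\operatorname{av}$ denotes an average over indices in $\{1,\dots,N\}$. A configuration is *centered* if its rows sum to zero. Rigid motions include reflections. The following assumption is in force throughout.

**Assumption 2.1.** *We have $N\ge d+2$. The data are symmetric, with $0\le\delta_{ij}\le1$ and $\delta_{ii}=0$. Each weight lies in $\{0\}\cup[\frac12,1]$, and the graph of edges is connected.*

The bound $\delta_{ij}\le 1$ only fixes the unit of length.

### 2.1 The Transformed Functions

**Definition 2.1.** *The* Gaussian transform *of $g$ over $\Omega$ with parameter $\sigma>0$ is*

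$$
\langle g\rangle_{\sigma,\Omega}(X)=(\sqrt\pi\,\sigma)^{-Nd}\int_\Omega g(Y)\,e^{-\|Y-X\|^2/\sigma^2}\,dY .
$$

Put $\lambda=(d+2)\sigma^2$ and define

$$
r_{ij}=\|x_i-x_j\|^2-\delta_{ij}+\lambda,\qquad F_\lambda(X)=\sum_{i<j}w_{ij}r_{ij}^2 .
$$

Computing Gaussian moments, as in [10], gives

$$
\langle f\rangle_{\sigma,\mathbb R^{N\times d}}(X)=F_\lambda(X)+\sum_{i<j}w_{ij}\big(4\sigma^2\delta_{ij}-2(d+2)\sigma^4\big).\tag{1}
$$

The last sum does not depend on $X$. For $\lambda\ge1$, the function $F_\lambda$ is convex and is minimized by $X=0$, so we start there.

**Definition 2.2.** *Fix $q$ with $1-\frac1{32}N^{-3/2}\le q<1$, and put*

$$
\lambda_k=q^k,\qquad \sigma_k^2=\lambda_k/(d+2),\qquad \varepsilon_k=2^{-24}N^{-10}\lambda_k^4 .
$$

*A sequence $\{X_k\}\subset\mathbb R^{N\times d}$ is* admissible *if $X_0=0$ and, for all $k\ge1$,*

$$
F_{\lambda_k}(X_k)\le F_{\lambda_k}(X_{k-1})+\varepsilon_k,\qquad \|\nabla F_{\lambda_k}(X_k)\|\le\varepsilon_k,\qquad \nabla^2F_{\lambda_k}(X_k)\succeq-\varepsilon_kI .
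$$

Such a sequence is produced, for example, by running the cubically regularized Newton method [11] from the previous iterate. We do not assume that consecutive iterates are close to each other.

The function $F_\lambda$ makes sense for configurations in any dimension. The *stress matrix* $S=S_\lambda(X)$ is the symmetric matrix with $u^TSu=\sum_{i<j}w_{ij}r_{ij}(u_i-u_j)^2$. It satisfies $S\mathbf 1=0$, and

$$
\nabla F_\lambda(X)=4SX,\qquad \nabla^2F_\lambda(X)[U,U]=4\operatorname{tr}(U^TSU)+8\sum_{i<j}w_{ij}\big((x_i-x_j)\cdot(u_i-u_j)\big)^2.\tag{2}
$$

For two configurations, let $\Delta_{ij}(X',X)=\|x_i'-x_j'\|^2-\|x_i-x_j\|^2$ and $\|\Delta\|_w^2=\sum_{i<j}w_{ij}\Delta_{ij}^2$. Expanding the squares gives

$$
F_\lambda(X')-F_\lambda(X)=2\operatorname{tr}(X'^TSX')-2\operatorname{tr}(X^TSX)+\|\Delta(X',X)\|_w^2.\tag{3}
$$

The triangle inequality gives

$$
\|\Delta(X',X)\|_w\le\sqrt{F_\lambda(X')}+\sqrt{F_\lambda(X)},\qquad \big|\sqrt{F_\lambda}-\sqrt{F_{\lambda'}}\big|\le N|\lambda-\lambda'|.\tag{4}
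$$

For $h\ge0$, the Cauchy–Schwarz inequality gives

$$
F_{\lambda-h}(X)-F_{\lambda-h}(X')\le F_\lambda(X)-F_\lambda(X')+2hN\|\Delta(X,X')\|_w.\tag{5}
$$

### 2.2 The Transform over a Box

The method of [13] uses an objective that is negative on a box $H$. By [13, Theorem 2.1], all stationary points of its transform over $H$ then lie in the interior of $H$. The next theorem, proved in Appendix A, shows that all our results apply to this method when the box is large.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $H=[-R,R]^{N\times d}$ with $R\ge C_0N^2d^2$, let $1+\max_Hf\le M\le e^R$, and put $T_k=\langle f-M\rangle_{\sigma_k,H}$. Suppose that $X_0=0$ and, for $k\ge1$,*

$$
T_k(X_k)\le T_k(X_{k-1}),\qquad\nabla T_k(X_k)=0,\qquad\nabla^2T_k(X_k)\succeq0 .
$$

*Then $\{X_k\}$ is admissible and lies in $\frac12H$.*

## 3 Convergence Analysis

Call $X^*$ a *relaxed minimizer* if it minimizes $F_\lambda$ over configurations of all dimensions. One exists, because $N$ dimensions suffice and $F_\lambda$ is coercive on centered configurations.

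Its stress matrix satisfies $SX^*=0$. Appending a small extra column in (3) shows that $S\succeq0$. Conversely, (3) shows that these two conditions characterize relaxed minimizers. It also bounds the *excess*:

$$
e_\lambda(X):=F_\lambda(X)-F_\lambda(X^*)\ge\|\Delta(X,X^*)\|_w^2.\tag{6}
$$

In particular, all relaxed minimizers have the same stress matrix $S_\lambda^*$.

**Definition 3.1.** *The* gap condition *holds at $\lambda>0$ if $\mu_{d+2}(S^*_\lambda)\ge\lambda/2$.*

The kernel of $S_\lambda^*$ contains $\mathbf 1$ and the columns of $X^*$. Under the gap condition, a centered relaxed minimizer therefore has rank at most $d$.

### 3.1 Tracing the Global Minimizers

**Lemma 3.1.** *Let $X\in\mathbb R^{N\times d}$, $S=S_\lambda(X)$ and $0<\nu\le1/N$. Suppose that*

$$
\mu_{d+2}(S)\ge\nu,\qquad\|\nabla F_\lambda(X)\|\le\nu^2,\qquad\nabla^2F_\lambda(X)\succeq-\nu^2I .
$$

*Then $S\succeq-\nu I$. In particular, an exact second-order stationary point with $\mu_{d+2}(S)>0$ is a relaxed minimizer.*

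*Proof.* We may center $X$. Suppose that $S$ has a unit eigenvector $u$ with eigenvalue below $-\nu$. Let $V$ be the span of the eigenvectors with eigenvalues in $(-\nu,\nu)$. Then $\dim V\le d$ and $\mathbf 1\in V$.

The columns of $X$ are orthogonal to $\mathbf 1$, so there is a unit vector $a\in\mathbb R^d$ with $y=Xa\perp V$. Thus $\nu\|y\|\le\|Sy\|\le\nu^2/4$. For $U=ua^T$, formula (2) gives

$$
\nabla^2F_\lambda(X)[U,U]<-4\nu+8\sum_{i<j}(y_i-y_j)^2(u_i-u_j)^2\le-4\nu+16N\|y\|^2\le-3\nu ,
$$

which is a contradiction. The last assertion follows by letting $\nu\to0$. $\square$

**Theorem 3.1.** *Suppose that the gap condition holds at $\lambda_1,\dots,\lambda_K$. Then every admissible sequence satisfies*

$$
e_{\lambda_k}(X_k)\le\frac{\lambda_k^2}{1024N},\qquad 0\le k\le K.
$$

*If such an $X_k$ is an exact second-order stationary point of $F_{\lambda_k}$, then it is a global minimizer. If a configuration $Z$ satisfies $\big|\delta_{ij}-\|z_i-z_j\|^2\big|\le\eta$ on all edges, then*

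$$
\|\Delta(X_k,Z)\|_w\le2N(\lambda_k+\eta),\qquad 0\le k\le K.\tag{7}
$$

*Proof.* We begin with two estimates. If $F_\lambda(X)\le N^2$, then every edge has squared length at most $1+\sqrt2N\le2N$. By connectivity, a centered $X$ then satisfies

$$
\|X\|^2=\frac1N\sum_{i<j}\|x_i-x_j\|^2\le N^4.\tag{8}
$$

Next, (6) gives $\|\Delta(X,X')\|_w\le\sqrt{e_\lambda(X)}+\sqrt{e_\lambda(X')}$. Inserting this in (5) and maximizing over $X'$ yields

$$
\sqrt{e_{\lambda-h}(X)}\le\sqrt{e_\lambda(X)}+hN.\tag{9}
$$

Put $\gamma_k=\lambda_k/(8\sqrt N)$. We prove $\sqrt{e_{\lambda_k}(X_k)}\le\gamma_k/4$ by induction. For $k=0$ the excess is zero. For $k\ge1$, inequality (9) and the choice of $q$ give

$$
\sqrt{e_{\lambda_k}(X_{k-1})}\le\tfrac12\gamma_{k-1}\le\tfrac23\gamma_k .
$$

Hence $e_{\lambda_k}(X_k)\le\frac49\gamma_k^2+\varepsilon_k\le\gamma_k^2$.

Let $S=S_{\lambda_k}(X_k)$, and let $X^*$ be a relaxed minimizer at $\lambda_k$. By (6),

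$$
\|S-S^*_{\lambda_k}\|_2\le2\max_i\sum_jw_{ij}|\Delta_{ij}(X_k,X^*)|\le2\sqrt N\gamma_k=\lambda_k/4 .
$$

Thus $\mu_{d+2}(S)\ge\lambda_k/4$, and Lemma 3.1 proves the assertion about exact second-order points.

In general, apply that lemma with $\nu=\sqrt{\varepsilon_k}=\gamma_k^2/(64N^4)$ to get $S\succeq-\nu I$. Since $F_{\lambda_k}(0)\le N^2/2$, the bound (8) applies to both $X_k$ and $X^*$ after centering. Now (3) gives

$$
e_{\lambda_k}(X_k)\le2\operatorname{tr}(X_k^TSX_k)-2\operatorname{tr}(X^{*T}SX^*)\le\tfrac12\varepsilon_kN^2+2\nu N^4\le\gamma_k^2/16 ,
$$

which completes the induction.

Finally, (4) gives $\|\Delta(X_k,Z)\|_w\le2\sqrt{F_{\lambda_k}(Z)}+\gamma_k/4$. Since $F_{\lambda_k}(Z)\le N^2(\lambda_k+\eta)^2/2$, this proves (7). $\square$

### 3.2 Convergence for Complete Data

**Assumption 3.1.** *With $\beta=1/(6d+6)$, all weights lie in $[1-\beta,1]$. There are $Z\in\mathbb R^{N\times d}$ and $\eta\ge0$ such that $\big|\delta_{ij}-\|z_i-z_j\|^2\big|\le\eta$ for all $i,j$.*

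No genericity or conditioning of $Z$ is required. The following lemma is the central step.

**Lemma 3.2.** *Under Assumption 3.1, the gap condition holds at every $\lambda>0$ with $\lambda\ge6(d+1)\eta$. If all weights equal one and $\eta=0$, then also*

$$
\sum_{i=1}^N\frac{\lambda}{\lambda+(S^*_\lambda)_{ii}}\le d+1.\tag{10}
$$

*Proof.* Let $X$ be a relaxed minimizer. Define symmetric matrices $A$ and $B$ by

$$
A_{ij}=\|x_i-x_j\|^2-\|z_i-z_j\|^2+\lambda,\qquad B_{ij}=w_{ij}r_{ij}\ \ (i\ne j),\qquad B_{ii}=\lambda .
$$

With $G=\operatorname{diag}(B\mathbf 1)$ we have $S^*_\lambda=G-B\succeq0$. In particular, $G_{ii}=\lambda+(S^*_\lambda)_{ii}\ge\lambda$.

Let $V=\{u:\mathbf 1^Tu=0,\ Z^Tu=0\}$. This subspace has codimension at most $d+1$, and

$$
u^TAu=-2\|X^Tu\|^2\le0\qquad\text{for }u\in V.\tag{11}
$$

Hence $A$ has at most $d+1$ positive eigenvalues.

Put $\tilde A=G^{-1/2}AG^{-1/2}$, $\tilde B=G^{-1/2}BG^{-1/2}$ and $\theta=\|\tilde A-\tilde B\|$. Since $\tilde B\preceq I$, the sum $P$ of the positive eigenvalues of $\tilde A$ satisfies

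$$
t:=\operatorname{tr}\tilde A=\sum_i\frac{\lambda}{G_{ii}}\le P\le(d+1)(1+\theta).
$$

For unit weights and exact data we have $\theta=0$, which proves (10).

In general, $|A_{ij}-B_{ij}|\le\beta|A_{ij}|+\eta$ and $\eta\le\beta\lambda$. The absolute values of the eigenvalues of $\tilde A$ sum to $2P-t$. Therefore

$$
\theta\le\beta\|\tilde A\|+\eta\sum_i\frac1{G_{ii}}\le\beta(2P-t)+\beta t\le\frac{1+\theta}3 ,
$$

so $\theta\le\frac12$. For $u\in V$ we conclude that

$$
u^TS_\lambda^*u\ge(1-\theta)u^TGu-u^TAu\ge\tfrac\lambda2\|u\|^2 .
$$

The Courant–Fischer theorem gives the gap condition. $\square$

Combining this lemma with Theorem 3.1 gives the first main result.

**Theorem 3.2.** *Under Assumption 3.1, every admissible sequence satisfies*

$$
\sum_{i<j}w_{ij}\Delta_{ij}(X_k,Z)^2\le4N^2(\lambda_k+\eta)^2\qquad\text{whenever }\lambda_k\ge6(d+1)\eta .
$$

*In particular, if $\eta=0$, then $f(X_k)\le4N^2q^{2k}$ for all $k$, and $X_k$ converges to $Z$ up to rigid motions.*

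For exact data and the smallest allowed $q$, we reach $f\le\tau$ after $O(N^{3/2}\log(N/\tau))$ local minimizations. For $\eta>0$, stop at the last index covered by the theorem, or at $k=0$ if there is none. The root-mean-square error in the squared distances is then $O(d\eta)$, whatever the value of $N$.

The next example shows that the method must avoid many local minima.

**Example 3.1.** Take $d=1$, unit weights and exact data. Up to a change of unit, let $n$ of the points $z_i$ equal $1$, let $n$ equal $-1$, and let the rest equal $0$. Put $\rho=2n/N$.

Mark $l$ points at $1$ and $l$ points at $-1$. Set $x_i=-bz_i$ for marked points and $x_i=az_i$ for the others. With $m=\operatorname{av}x_i^2$ and $c=\operatorname{av}x_iz_i$, stationarity of $f$ reduces to

$$
a^3-(1+\rho-3m)a-2c=0,\qquad b^3-(1+\rho-3m)b+2c=0 .
$$

For small $\rho$, the implicit function theorem gives a solution $a,b=1+O(\rho)$, uniformly in $l$. For $u\perp\mathbf 1$,

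$$
\frac{\nabla^2f[u,u]}{4N}=\sum_i(3x_i^2-z_i^2+3m-\rho)u_i^2+\frac{6(x\cdot u)^2-2(z\cdot u)^2}{N}.
$$

This form is positive definite for small $\rho$, because $3m-\rho=2\rho+O(\rho^2)$ and $(z\cdot u)^2\le\rho N\sum_{z_i\ne0}u_i^2$. We obtain $\sum_l\binom nl^2=\binom{2n}n$ local minimizers, each strict modulo translation. Only two are global. For fixed small $\rho$, their number is exponential in $N$.

For noisy data we can also pass to the limit $\sigma\to0$ if the configuration is well conditioned. For centered $X$, write $s(X)=\mu_1(X^TX/N)$.

**Assumption 3.2.** *The configuration $Z$ is centered, has diameter at most one, and satisfies $s(Z)\ge1/L$ for a constant $L\ge1$.*

We need a standard inequality. Let $X,Y\in\mathbb R^{N\times d}$ be centered. Say that $X$ is *aligned* with $Y$ if no orthogonal transformation of $X$ is closer to $Y$. In that case $U=X-Y$ satisfies [6, Lemma 6]

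$$
\|XX^T-YY^T\|^2\ge\max\big\{\tfrac12\|UU^T\|^2,\ 2(\sqrt2-1)Ns(Y)\|U\|^2\big\}.
$$

Double centering maps $\Delta(X,Y)$ to $-2(XX^T-YY^T)$. With $m^2=\|U\|^2/N$, it follows that

$$
\operatorname{av}_{i,j}\Delta_{ij}(X,Y)^2\ge m^2\big(s(Y)+m^2/d\big).\tag{12}
$$

In the next two statements, minima are taken over $\mathbb R^{N\times d}$. The lemma is proved in Appendix A.

**Lemma 3.3.** *Assume 3.1 and 3.2, and let $t>0$ be sufficiently small in terms of $d$ and $L$. If $\lambda+\eta\le t$ and $F_\lambda(X)\le\min F_\lambda+t^2N$, then*

$$
F_\lambda(X)\le\min F_\lambda+4L\|\nabla F_\lambda(X)\|^2/N .
$$

**Theorem 3.3.** *There is $\eta_0=\eta_0(d,L)>0$ such that, under Assumptions 3.1 and 3.2 with $\eta\le\eta_0$, every admissible sequence satisfies $f(X_k)\to\min f$.*

*Proof.* Fix $t\le1$ as in Lemma 3.3 with $16Lt^6\le1$, and put $\eta_0=t/(24(d+1))$. Choose $k_0$ with $t/4\le\lambda_{k_0}\le t/2$. We claim that

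$$
F_{\lambda_k}(X_k)\le\min F_{\lambda_k}+t^2N/4\qquad\text{for }k\ge k_0 .
$$

For $k=k_0$, this follows from Lemma 3.2 and Theorem 3.1.

Suppose that it holds for $k$. Let $X'$ minimize $F_{\lambda_{k+1}}$, and put $h=\lambda_k-\lambda_{k+1}\le t/(32N^{3/2})$. Comparison with $Z$, together with (4), shows that $F_{\lambda_k}(X_k)$ and $F_{\lambda_k}(X')$ are at most $t^2N^2$. Hence $\|\Delta(X_k,X')\|_w\le2tN$. By (5) and admissibility,

$$
F_{\lambda_{k+1}}(X_{k+1})-\min F_{\lambda_{k+1}}\le t^2N/4+4htN^2+\varepsilon_{k+1}\le t^2N .
$$

Lemma 3.3 improves this bound to $4L\varepsilon_{k+1}^2/N\le t^2N/4$. This proves the claim and shows that $F_{\lambda_k}(X_k)-\min F_{\lambda_k}\to0$. By (4), $\sqrt{F_\lambda}\to\sqrt f$ uniformly as $\lambda\to0$, and the theorem follows. $\square$

### 3.3 Convergence for Sparse Data

We now retain only a small random fraction of the distances. In the following assumption, $\rho_0=\rho_0(d,L)>0$ is a constant fixed in the proof of Lemma 3.4.

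**Assumption 3.3.** *For every $i$ and every $\rho\in[\rho_0,1]$, at least $\rho N/L$ of the points $z_j$ lie within distance $\rho$ of $z_i$.*

This is the sense in which the points are spread along curves. It holds for every chain with $\|z_{i+1}-z_i\|\le L/N$. It also holds for the configuration of Example 3.1 with a suitable $L$.

**Theorem 3.4.** *Fix $d$, $L$ and $\alpha\in(0,1]$. Let $Z$ satisfy Assumptions 3.2 and 3.3, and let $\delta_{ij}=\|z_i-z_j\|^2$. Let each pair independently have weight one with probability $p\ge N^{\alpha-1}$, and weight zero otherwise.*

*With probability tending to one as $N\to\infty$, uniformly in $Z$ and $p$, the graph is connected and the gap condition holds at every $\lambda\in(0,1]$. Moreover, every admissible sequence satisfies $f(X_k)\le4N^2q^{2k}$ and converges to $Z$ up to rigid motions.*

In this subsection, $c$ and $C$ denote positive constants depending only on $d,L,\alpha$, and $N$ is large. Call $\psi\in\mathbb R^N$ *regular* if $|\psi_j|\le C$ and $|\psi_j-\psi_l|\le C\|z_j-z_l\|$ for all $j,l$. Products of boundedly many regular vectors are regular.

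We compare the sparse problem with the complete one. For $\lambda\in(0,1]$, let $Y$ be a centered relaxed minimizer for complete exact data with unit weights. By Lemma 3.2, we may take $Y\in\mathbb R^{N\times d}$, aligned with $Z$. Define

$$
A_{ij}=\|y_i-y_j\|^2-\delta_{ij}+\lambda,\qquad g_i=\operatorname{av}_jA_{ij},\qquad \bar\varphi_i(x)=\operatorname{av}_j\big(\|x-y_j\|^2-\delta_{ij}+\lambda\big)^2 .
$$

For the random graph, with $w_{ii}=0$, define

$$
W=\frac{(w_{ij})}{pN},\qquad E=W-\frac{\mathbf 1\mathbf 1^T}N,\qquad\zeta=N^{-\alpha/(2d+4)} .
$$

The next two lemmata are proved in Appendix A.

**Lemma 3.4.** *Under Assumptions 3.2 and 3.3, there is a constant $\bar\lambda>0$ such that the following hold uniformly in $\lambda\in(0,1]$.*

*(a) The columns of $(Y-Z)/\lambda$ are regular, and $s(Y)\ge1/(2L)$ if $\lambda\le\bar\lambda$.*

*(b) $g_i\ge c\lambda$ for every $i$.*

*(c) $\bar\varphi_i(x)-\bar\varphi_i(y_i)\ge c\|x-y_i\|^2$ for every $i$ and $x\in\mathbb R^d$.*

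**Lemma 3.5.** *With probability tending to one, the following hold.*

*(a) $\|E\|_2\le\zeta$.*

*(b) $\|E\psi\|_\infty\le C\zeta$ for all regular $\psi$.*

*(c) If $v\ge0$, $t\ge0$ and $v\le C(t\mathbf 1+Wv)$ entrywise, then $\max_iv_i\le C'(t+\operatorname{av}_iv_i)$, where $C'$ depends only on $C,d,\alpha$.*

*Proof of Theorem 3.4.* We work on the event of Lemma 3.5, which does not depend on $\lambda$. Put $h_i=y_i-z_i$ and $v_i=y_i+z_i$. Then

$$
A_{ij}=\lambda+(h_i-h_j)\cdot(v_i-v_j).\tag{13}
$$

By Lemma 3.4(a), $A$ is therefore $\lambda$ times a sum of boundedly many matrices $\psi\chi^T$ with regular $\psi,\chi$.

The row sums of $W$ are $1+O(\zeta)$. Together with Lemma 3.5(a), this shows that every centered $X$ satisfies

$$
\sum_{i,j}W_{ij}\|x_i-x_j\|^2\ge\|X\|^2.\tag{14}
$$

In particular, the graph is connected.

Let $X$ be a centered global minimizer of the sparse function $F_\lambda$ on $\mathbb R^{N\times d}$, aligned with $Y$. Each $x_i$ then minimizes

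$$
\varphi_i(x)=\sum_jW_{ij}\big(\|x-x_j\|^2-\delta_{ij}+\lambda\big)^2 .
$$

We show in four steps that $X$ is a relaxed minimizer.

*Step 1: the points are bounded.* The inequality $F_\lambda(X)\le F_\lambda(0)$ and (14) give $\operatorname{av}\|x_i\|^2\le C$. The inequality $\varphi_i(x_i)\le\varphi_i(0)$ gives $\|x_i\|^4\le C(1+\sum_jW_{ij}\|x_j\|^4)$. By Lemma 3.5(c),

$$
\max_i\|x_i\|^4\le C\big(1+\operatorname{av}\|x_i\|^4\big)\le C\big(1+\max_i\|x_i\|^2\big).
$$

Hence $\max_i\|x_i\|\le C$.

*Step 2: $X$ is close to $Y$ on average.* Put $u_i=x_i-y_i$, $m^2=\operatorname{av}\|u_i\|^2$ and $\Delta=\Delta(X,Y)$. Let $Q_{ij}=2A_{ij}\Delta_{ij}+\Delta_{ij}^2$.

Minimality of $X$ gives $\sum W_{ij}Q_{ij}\le0$. Inequality (6) for the complete problem gives $\operatorname{av}Q_{ij}\ge\operatorname{av}\Delta_{ij}^2$. By (12),

$$
m^2\big(s(Y)+m^2/d\big)\le\frac1N\Big|\sum_{i,j}E_{ij}Q_{ij}\Big| .
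$$

Substitute $\Delta_{ij}=2(y_i-y_j)\cdot(u_i-u_j)+\|u_i-u_j\|^2$. Then $Q_{ij}$ becomes a sum of boundedly many terms $\psi_i\chi_jP(u_i)P'(u_j)$. Here $\psi,\chi$ are regular, and $P,P'$ are monomials of positive total degree. Terms of total degree one carry an additional factor $\lambda$.

The $u_i$ are bounded by Step 1. If both monomials are nonconstant, Lemma 3.5(a) bounds the contribution of the term by $C\zeta m^2$. If one is constant, Lemma 3.5(b) bounds it by $C\zeta\lambda m$ in degree one and by $C\zeta m^2$ otherwise. Thus

$$
m^2\big(s(Y)+m^2/d\big)\le C\zeta(\lambda m+m^2).
$$

For $\lambda\le\bar\lambda$ this gives $m\le C\zeta\lambda$. For $\lambda>\bar\lambda$ it gives $m^3\le C\zeta$. In both cases $m\le C\zeta^{1/3}\lambda$.

Steps 1 and 2 also apply at $\lambda=0$, with $Y=Z$ and $A=0$. They show that every global minimizer of $f$ is congruent to $Z$.

*Step 3: every point is close.* Put $a_i=\|u_i\|$, and let $\hat\varphi_i$ be $\varphi_i$ with each $x_j$ replaced by $y_j$. For a function $\varphi$, write $[\varphi]=\varphi(x_i)-\varphi(y_i)$.

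The quantity $[\varphi_i-\hat\varphi_i]$ is a weighted sum of mixed second differences of polynomials on a bounded set. Hence

$$
\big|[\varphi_i-\hat\varphi_i]\big|\le Ca_i(Wa)_i .
$$

The vector with entries $D_j=u_i\cdot(x_i+y_i-2y_j)$ is $a_i$ times a regular vector. Lemma 3.5(b) therefore gives

$$
\big|[\hat\varphi_i-\bar\varphi_i]\big|=\Big|\sum_jE_{ij}(2A_{ij}D_j+D_j^2)\Big|\le C\zeta(\lambda a_i+a_i^2).
$$

We have $[\varphi_i]\le0$, whereas $[\bar\varphi_i]\ge ca_i^2$ by Lemma 3.4(c). It follows that $a\le C(\zeta\lambda\mathbf 1+Wa)$. Lemma 3.5(c) and Step 2 yield $\max_ia_i\le C\zeta^{1/3}\lambda$, and hence $\max_{i,j}|\Delta_{ij}|\le C\zeta^{1/3}\lambda$.

*Step 4: the gap.* Write $\mathcal L(B)=\operatorname{diag}(B\mathbf 1)-B$. Then

$$
\frac{S_\lambda(X)}{pN}=\operatorname{diag}(g)-\frac AN+\mathcal L(E\circ A)+\mathcal L(W\circ\Delta).
$$

By the factorization of $A$ and Lemma 3.5(a) and (b), $\|\mathcal L(E\circ A)\|_2\le C\zeta\lambda$. By Step 3, $\|\mathcal L(W\circ\Delta)\|_2\le C\zeta^{1/3}\lambda$.

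Let $\xi$ be orthogonal to $\mathbf 1$ and to the columns of $Z$. Then (11) and Lemma 3.4(b) give

$$
\xi^TS_\lambda(X)\xi\ge pN(c-C\zeta^{1/3})\lambda\|\xi\|^2\ge\tfrac\lambda2\|\xi\|^2 .
$$

Thus $\mu_{d+2}(S_\lambda(X))\ge\lambda/2$. By Lemma 3.1, $X$ is a relaxed minimizer, so the gap condition holds.

Theorem 3.1 now gives the bound on $f(X_k)$. The centered iterates are bounded by (8), and their limit points are congruent to $Z$ by Step 2. $\square$

## 4 Conclusions and Future Research

We have answered the global convergence question of [13] for the squared stress with complete exact data. With a slow enough schedule, Gaussian continuation succeeds for every configuration and every second-order descent solver. The same mechanism handles nearly equal weights and, under the stated geometric assumptions, small noise and sparse random measurements.

Several restrictions remain. Assumption 3.3 excludes typical solid point clouds, and the constants in Theorem 3.4 deteriorate quickly with $L$. That assumption is used only to prove Lemma 3.4(b), so the theorem extends to any well-conditioned family satisfying that bound. We do not know whether it holds for all well-conditioned configurations, or with $O(N\log N)$ edges. The box in Theorem 2.1 is large enough for its constraints to be inactive. Tight boxes, and graphs containing only short distances, are not covered.

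## A Technical lemmata

**Lemma A.1.** *Let $Z$ satisfy Assumption 3.2. Let $X\in\mathbb R^{N\times d}$ be centered and aligned with $Z$, and put $\kappa^2=\operatorname{av}_{i,j}\Delta_{ij}(X,Z)^2$. Then $\operatorname{av}\|x_j-z_j\|^2\le L\kappa^2$ and, for every $i$,*

$$
\operatorname{av}_j\big(\|z_i-x_j\|^2-\|z_i-z_j\|^2\big)^2\le10L\kappa^2 .
$$

*If $\kappa$ is small in terms of $L$, then $s(X)\ge1/(2L)$.*

*Proof.* The first bound follows from (12). The last assertion follows from it by perturbation of singular values.

Put $b_j=\|x_j\|^2-\|z_j\|^2$. The row averages of $\Delta(X,Z)$ are $b_i+\operatorname{av}b$, so $\operatorname{av}b_j^2\le\kappa^2$. The expression being squared in the display equals $b_j-2z_i\cdot(x_j-z_j)$. Since $\|z_i\|\le1$, its mean square is at most $(2+8L)\kappa^2$. $\square$

**Proof of Lemma 3.3.** Center $X$ and align it with $Z$. Constants $C$ in this proof depend only on $d$ and $L$. Both $F_\lambda(Z)$ and $F_\lambda(X)$ are at most $t^2N^2$. By (4), Lemma A.1 applies with $\kappa\le Ct$. In particular, $s(X)\ge1/(2L)$ for small $t$.

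Move the single point $x_i$ to $z_i$. By Lemma A.1, the terms of $F_\lambda$ involving $i$ then sum to at most $Ct^2N$. The move cannot lower $F_\lambda$ by more than $t^2N$. Before the move we therefore had $\sum_{j\ne i}w_{ij}r_{ij}^2\le Ct^2N$. This holds for every $i$, so $S=S_\lambda(X)$ satisfies $\|S\|_2\le CtN$.

Let $X'=X+U$ be any centered configuration in $\mathbb R^{N\times d}$ aligned with $X$. By (12), $\|\Delta(X',X)\|_w^2\ge N\|U\|^2/(8L)$. For small $t$, identity (3) gives

$$
F_\lambda(X')-F_\lambda(X)\ge-\|\nabla F_\lambda(X)\|\|U\|+\frac{N}{16L}\|U\|^2\ge-\frac{4L}N\|\nabla F_\lambda(X)\|^2 .\qquad\square
$$

**Proof of Lemma 3.4.** Constants in this proof depend only on $d$ and $L$. Stationarity of $Y$ and Lemma 3.2 give

$$
\operatorname{av}_jA_{ij}(y_i-y_j)=0,\qquad g_i>0,\qquad\operatorname{av}_i\frac\lambda{g_i}\le d+1.\tag{15}
$$

For $x\in\mathbb R^d$, put $D_j=\|x-y_j\|^2-\|y_i-y_j\|^2$. The first relation in (15) implies

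$$
\operatorname{av}_jA_{ij}D_j=g_i\|x-y_i\|^2.\tag{16}
$$

Also $D_j=\|x\|^2-\|y_i\|^2-2(x-y_i)\cdot y_j$. Since $Y$ is centered, we obtain

$$
\bar\varphi_i(x)-\bar\varphi_i(y_i)\ge\big(2g_i+4s(Y)\big)\|x-y_i\|^2+\big(\|x\|^2-\|y_i\|^2\big)^2.\tag{17}
$$

*Size of $Y-Z$.* Inequality (6), evaluated at $Z$, gives $\operatorname{av}\Delta_{ij}(Y,Z)^2\le\lambda^2$. By Lemma A.1, $\bar\varphi_i(z_i)\le C\lambda^2$, and $s(Y)\ge1/(2L)$ for small $\lambda$.

Taking $x=z_i$ in (17) shows that $y_i$ is bounded, and that $\|y_i-z_i\|\le C\lambda$ for small $\lambda$. By boundedness, $h_i=y_i-z_i$ then satisfies $\|h_i\|\le C\lambda$ for all $\lambda\in(0,1]$.

*Regularity for small $\lambda$.* Fix $i,l$, and put $\theta=\|z_l-z_i\|+\|h_l-h_i\|$. By (13),

$$
A_{lj}-A_{ij}=(h_l-h_i)\cdot(v_i-v_j)+O(\lambda\theta).\tag{18}
$$

By (15), $\operatorname{av}_j(A_{lj}-A_{ij})(y_i-y_j)=g_l(y_i-y_l)=O(\lambda\theta)$. Hence

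$$
\big[\operatorname{av}_j(y_i-y_j)(v_i-v_j)^T\big](h_l-h_i)=O(\lambda\theta).
$$

The matrix in brackets is $2(z_iz_i^T+Z^TZ/N)+O(\lambda)$. For a sufficiently small constant $\bar\lambda$ and $\lambda\le\bar\lambda$, we can invert it and absorb the term containing $\|h_l-h_i\|$. This gives $\|h_l-h_i\|\le C\lambda\|z_l-z_i\|$. By (18), also $|g_l-g_i|\le C\lambda\|z_l-z_i\|$.

*An estimate for all $\lambda$.* Add (16) for the index $i$ and $x=y_l$ to (16) for the index $l$ and $x=y_i$. With $P_j=A_{ij}-A_{lj}$, this gives

$$
(g_i+g_l)\|y_l-y_i\|^2+\operatorname{av}_jP_j^2=\operatorname{av}_jP_j(\delta_{lj}-\delta_{ij}).
$$

Since $|\delta_{lj}-\delta_{ij}|\le2\|z_l-z_i\|$, we get

$$
(g_i+g_l)\|y_l-y_i\|^2+\tfrac12(g_i-g_l)^2\le2\|z_l-z_i\|^2.\tag{19}
$$

Use (19) for $\lambda>\bar\lambda$ and the preceding estimate for $\lambda\le\bar\lambda$. We obtain $K=K(d,L)$ such that

$$
|g_l-g_i|\le K\lambda\|z_l-z_i\|\qquad\text{for all }\lambda\in(0,1].
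$$

Assumption 3.3 has not been used so far.

*The lower bound on $g_i$.* Set $\rho_0=\frac12Le^{-KL(d+1)}$. By Assumption 3.3, the $n$th nearest point to $z_i$, counting $z_i$ itself, lies within distance $\rho_0+Ln/N$. Put $t=g_i/\lambda+K\rho_0$. The last relation in (15) gives

$$
d+1\ge\frac1N\sum_{n=1}^N\frac1{t+KLn/N}\ge\frac1{KL}\log\frac{KL}{t+KL/N}.
$$

Thus $g_i/\lambda\ge K\rho_0-KL/N$, which proves (b) for large $N$. For $\lambda>\bar\lambda$, part (b) and (19) give $\|y_l-y_i\|\le C\|z_l-z_i\|$, which completes (a). Finally, (a) and (b) give $2g_i+4s(Y)\ge c$, so (c) follows from (17). $\square$

**Proof of Lemma 3.5.** The matrix Bernstein inequality [17] gives $\|E\|_2\le C\sqrt{\log N/(pN)}$ with probability tending to one. This proves (a).

Partition $[-1,1]^d$ into $n=O(\zeta^{-d})$ cells of diameter at most $\zeta$. Apply the scalar Bernstein inequality to each index $i$ and each occupied cell $\mathcal C$. By a union bound, with probability tending to one all these pairs satisfy

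$$
\Big|\sum_{j:\,z_j\in\mathcal C}E_{ij}\Big|\le C\sqrt{\frac{\log N}{pN}}\le\frac\zeta n .
$$

In particular, the absolute row sums of $W$ and $E$ are at most three. A regular vector is within $C\zeta$ of a bounded vector that is constant on cells. This proves (b).

Let $\ell=\lceil(2d+4)/\alpha\rceil$, so that $\zeta^\ell\le1/N$. The identity

$$
W^\ell=E^\ell+\frac1N\sum_{j=0}^{\ell-1}(W^j\mathbf 1)(E^{\ell-1-j}\mathbf 1)^T
$$

shows that every entry of $W^\ell$ is at most $(1+\ell3^\ell)/N$. Iterating the inequality in (c) $\ell$ times gives $v\le C''(t\mathbf 1+W^\ell v)$, and (c) follows. $\square$

**Proof of Theorem 2.1.** Let $\Xi$ have independent centered Gaussian entries of variance $\sigma_k^2/2$. Then

$$
T_k(X)+M=\mathbb E\big[(f1_H+M1_{H^c})(X+\Xi)\big]=\langle f\rangle_{\sigma_k,\mathbb R^{N\times d}}(X)+b_k(X),\tag{20}
$$

where $b_k(X)=\mathbb E\big[((M-f)1_{H^c})(X+\Xi)\big]$.

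For $X\in\frac12H$, the probability that $X+\Xi\notin H$ is at most $2Nd\,e^{-R^2/(4\sigma_k^2)}$. Differentiate the Gaussian density and apply Hölder's inequality. On $\frac12H$ this gives

$$
\max\{|b_k|,\|\nabla b_k\|,\|\nabla^2b_k\|_2\}\le C\sigma_k^{-2}\big(e^R+N^2d^2R^4\big)(Nd)^{1/4}e^{-R^2/(16\sigma_k^2)}\le\frac{\varepsilon_k}2,\tag{21}
$$

where $C$ is absolute. The last inequality holds for all $k$ when $C_0$ is large.

We prove by induction that $X_{k-1}\in\frac12H$ and $F_{\lambda_k}(X_{k-1})\le N^2$. Both statements hold for $k=1$.

Assume them for some $k$. By descent, (1), (20) and (21), we have $T_k(X_k)+M\le2N^2$. Consider an edge of length $\ell$ in $X_k$. With probability at least $\frac12$, adding $\Xi$ does not shorten it. The first integrand in (20) is at least $\min\{f,M\}$, so

$$
\tfrac12\min\big\{\tfrac12(\ell^2-1)_+^2,\ M\big\}\le2N^2 .
$$

Since $M>\max_Hf>4N^2$, it follows that $\ell^2\le4N$. The diameter of $X_k$ is therefore at most $2N^{3/2}\le R/2$. Also $X_k\in H$ by [13, Theorem 2.1].

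Suppose that an entry $(X_k)_{il}$ exceeds $R/2$. Then all entries of column $l$ are nonnegative. Differentiate $T_k$ along the translation of that column. As $f$ is translation invariant, the divergence theorem expresses this derivative as

$$
(\sqrt\pi\sigma_k)^{-Nd}\sum_j\Big(\int_{H\cap\{y_{jl}=R\}}-\int_{H\cap\{y_{jl}=-R\}}\Big)(M-f(Y))\,e^{-\|Y-X_k\|^2/\sigma_k^2}\,dS(Y).
$$

On $H$ we have $1\le M-f\le M$. Each coordinate of $X_k+\Xi$ stays in $[-R,R]$ with probability at least $\frac13$. The derivative is therefore at least

$$
(\sqrt\pi\sigma_k)^{-1}\Big(3^{-Nd}e^{-R^2/(4\sigma_k^2)}-NMe^{-R^2/\sigma_k^2}\Big)>0 ,
$$

contrary to stationarity. Entries below $-R/2$ are excluded in the same way. Thus $X_k\in\frac12H$, and (1), (20) and (21) give the three admissibility conditions at index $k$.

Finally, the centered copy of $X_k$ has norm at most $2N^2$. Identity (3) with $X'=0$ gives

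$$
F_{\lambda_k}(X_k)\le F_{\lambda_k}(0)+\varepsilon_kN^2\le(\tfrac12+\varepsilon_k)N^2 .
$$

By (4), $F_{\lambda_{k+1}}(X_k)\le N^2$, which completes the induction. $\square$
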